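\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\title{Separation of timescales when demes dissolve\\ according to their composition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}

A diffusion approximation for strategy frequencies in a population of many demes rests on global convergence of the neutral recurrence for the deme frequencies. Lessard (2024) raised the problem of proving this convergence, beyond two strategies and demes of size two, when the probability that a deme dissolves depends on its composition. We show that the answer depends on what happens in the demes that persist.

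If these demes keep their members, as in opting-out models, global convergence holds for any number of strategies, any deme size and any positive dissolution probabilities, which may also depend on a finite memory of past play. At every step, the relative entropy with respect to the equilibrium falls by a fraction at least equal to the smallest dissolution probability. This gives the diffusion limit under Moran updating and weak selection and, for two strategies, the asymptotic fixation probability of a single mutant.

If these demes are renewed by Wright-Fisher sampling, as in the island model, convergence can fail. With three or more strategies, large enough demes and small enough dispersal, an open set of dissolution probabilities produces orbits that never converge. With $n\geq4$ strategies, in the same regime, the dissolution probabilities can be chosen so that the rescaled composition of the migrant pool approximately follows any prescribed flow on a trapping region of dimension $n-2$. In some of these populations, one linear game raises or lowers the expected frequency of a strategy according to the initial arrangement of the individuals. Then there is no many-demes limit determined by the strategy frequencies.

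\medskip
\noindent \textbf{Keywords and phrases}: Opting-out, Island model, Extinction and recolonization, Relative entropy, Diffusion approximation, Fixation probability

\noindent \textbf{Mathematics Subject Classification (2010)}: Primary 91A22; Secondary 92D25, 60J70

\section{Introduction}

A population made of many small demes changes at two speeds. The distribution of the strategies among the demes adjusts quickly, while their overall frequencies move slowly under weak selection and random drift. Ethier and Nagylaki (1980 \cite{EN}) gave conditions under which the fast variables can be eliminated. The main one concerns an infinite population without selection: for given strategy frequencies, the deme frequencies must converge to the same equilibrium from every initial state. In the usual island models, this is a question about a linear recurrence, because migrants and colonists are drawn from a pool of constant composition (Wakeley, 2003 \cite{W}, Lessard, 2009 \cite{L09}).

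The recurrence becomes nonlinear when the fate of a deme depends on its members. The best known example is opting-out, in which partners who are dissatisfied with each other separate and are matched again at random. For pairs of cooperators and defectors the recurrence is one-dimensional. It was studied by Zhang \emph{et al.} (2016 \cite{Z}), and Li and Lessard (2021 \cite{LL}) established the diffusion approximation. In continuous time, K\v{r}ivan and Cressman (2017 \cite{KC}) considered strategy-dependent interaction times, and Cressman and K\v{r}ivan (2022 \cite{CK}) proved convergence for mass-action models by chemical reaction network theory. Repeated games with voluntary separation are likewise analysed at a stationary distribution of partnerships (Fujiwara-Greve and Okuno-Fujiwara, 2009 \cite{FO}, Izquierdo \emph{et al.}, 2021 \cite{IIV}).

In his review of two-timescale methods, Lessard (2024 \cite{L24}, Sections 1 and 8) left two related problems open. The first is to find the equilibrium of the discrete-time opting-out model with several strategies and to prove global convergence to it. The second is to treat island models in which extinction depends on deme composition, with more than two strategies or more than two individuals per deme. He suggested, in view of the continuous-time results, that global convergence might be within reach.

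In this paper, we solve the first problem for all deme sizes and all positive dissolution probabilities. For the second, we show that global convergence is false in general, and that the diffusion approximation itself can fail.

Relative entropy is a classical Lyapunov function for mass-action kinetics (Horn and Jackson, 1972 \cite{HJ}) and for quadratic systems such as recombination (Rabinovich \emph{et al.}, 1992 \cite{RSW}, Caputo and Sinclair, 2018 \cite{CS}). Our contraction estimate comes from using the Pythagorean identity of Csisz\'ar (1975 \cite{C}) twice, once for the dissolving demes and once for the whole population. The negative results are in the spirit of Smale's (1976 \cite{S}) theorem that competition equations can contain any dynamics. The mechanism is different, since all individuals here have the same expected number of offspring.

The two models are defined in Section 2. Global convergence under opting-out is proved in Section 3, and the many-demes limit is deduced in Section 4. Section 5 deals with local reproduction, and Section 6 with its consequences for the diffusion approximation. The scope of the results is discussed in Section 7. The longer proofs are in Appendices A, B and C.

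\section{Model}

There are $n\geq2$ strategies, and every deme contains $N\geq2$ haploid individuals. Let $\mathcal X$ be the simplex of strategy frequencies, with vertices $\be_1,\ldots,\be_n$ and centre $\bc=(1/n,\ldots,1/n)$. The composition of a deme belongs to
$\mathcal K=\{\bk\in\mathbb N^n: k_1+\cdots+k_n=N\}$.
It is monomorphic if it equals some $N\be_i$, and polymorphic otherwise. We write
\begin{equation}
M(\bk;\bq)=\binom{N}{\bk}\bq^{\bk},\qquad \bq^{\bk}=q_1^{k_1}\cdots q_n^{k_n},
\end{equation}
for the multinomial distribution, and $\|\cdot\|$ for the sum of the absolute values of the components of a vector. This section describes infinite populations without selection.

\subsection*{Opting-out model}

Each deme is in a state $\omega$ from a finite set $\Omega$. The state determines the composition $\bk(\omega)$ and may also record, for instance, the last few rounds of play. Each composition has one initial state, in which new demes start. We put $\alpha_\omega=1$ for initial states and $\alpha_\omega=0$ otherwise.

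At each time step, a deme in state $\omega$ dissolves with probability $d_\omega\in(0,1]$. Otherwise it keeps its members and moves to state $\omega'$ with probability $P_{\omega\omega'}$, which is zero unless $\bk(\omega')=\bk(\omega)$. Only states that a new deme can reach with positive probability are included in $\Omega$. The case without memory is $\Omega=\mathcal K$.

The members of the dissolved demes form a pool, from which new demes are made at random. If $\bz=(z_\omega)$ gives the deme frequencies, the size $R$ and composition $\bq$ of the pool satisfy
\begin{equation}\label{pool}
R=\sum_\omega d_\omega z_\omega,\qquad R\bq=\sum_\omega d_\omega z_\omega\frac{\bk(\omega)}N.
\end{equation}
The frequencies at the next time step are
\begin{equation}\label{opt}
z'_{\omega'}=\sum_\omega z_\omega(1-d_\omega)P_{\omega\omega'}+\alpha_{\omega'}R\,M(\bk(\omega');\bq).
\end{equation}

\subsection*{Island model}

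Here $\Omega=\mathcal K$, and every deme produces the same large number of offspring. A deme of composition $\bk$ dissolves with probability $d_{\bk}\in(0,1]$. In that case all its offspring join the pool, and the site is recolonized from the pool. Otherwise a proportion $m$ of its offspring is exchanged with the pool. Then $N$ offspring are sampled at each site according to the Wright-Fisher scheme. This gives
\begin{equation}\label{isl}
z'_{\bl}=\sum_{\bk}z_{\bk}\Big[(1-d_{\bk})M\big(\bl;(1-m)\bk/N+m\bq\big)+d_{\bk}M(\bl;\bq)\Big],
\end{equation}
where $\bq$ is given by Eq. (\ref{pool}) with $d_{\bk}+m(1-d_{\bk})$ in place of $d_{\bk}$.

Both recurrences conserve the strategy frequencies
\begin{equation}
\bx(\bz)=\sum_\omega z_\omega\frac{\bk(\omega)}N.
\end{equation}
If the dissolution probability is constant, then $\bq=\bx$ and both are linear for given $\bx$.

\section{Global convergence under opting-out}

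Let $g_\omega>0$ be the expected number of time steps spent in state $\omega$ by a new deme of composition $\bk(\omega)$. Since every deme dissolves exactly once, we have
\begin{equation}\label{green}
g_{\omega'}=\alpha_{\omega'}+\sum_\omega g_\omega(1-d_\omega)P_{\omega\omega'},\qquad
\sum_{\omega:\,\bk(\omega)=\bk}d_\omega g_\omega=1.
\end{equation}
Consider the vectors with components
\begin{equation}\label{family}
g_\omega\binom{N}{\bk(\omega)}\bxi^{\bk(\omega)},\qquad \bxi\in[0,\infty)^n\setminus\{\mathbf 0\}.
\end{equation}
If we write $\bxi=R^{1/N}\bq$ with $\bq\in\mathcal X$, these components are $Rg_\omega M(\bk(\omega);\bq)$. By Eq. (\ref{green}), such a vector has pool size $R$ and pool composition $\bq$, and it is fixed by Eq. (\ref{opt}).

Exactly one of these vectors has prescribed strategy frequencies $\bx$, as in Birch's (1963 \cite{B}) theorem on log-linear models. To see this, suppose first that all $x_i>0$, and consider
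\[
\boldsymbol\theta\longmapsto\sum_\omega g_\omega\binom N{\bk(\omega)}e^{\langle\bk(\omega),\boldsymbol\theta\rangle}-N\langle\bx,\boldsymbol\theta\rangle .
\]
This function is $\sum_i(e^{N\theta_i}-Nx_i\theta_i)$ plus a nonnegative convex function. It is therefore strictly convex and coercive, and has a unique critical point. With $\xi_i=e^{\theta_i}$, the critical point equation is
\begin{equation}\label{xi}
\sum_\omega g_\omega\binom N{\bk(\omega)}\bxi^{\bk(\omega)}\frac{\bk(\omega)}N=\bx .
\end{equation}
If some $x_i=0$, we put $\xi_i=0$ and discard strategy $i$. We denote by $\bv(\bx)$ the vector (\ref{family}) that satisfies Eq. (\ref{xi}). Summing the components of Eq. (\ref{xi}) shows that it is a probability vector.

For nonnegative vectors, define the relative entropy
\begin{equation}
H(\mathbf a\,|\,\mathbf b)=\sum_\omega\phi(a_\omega,b_\omega),\qquad \phi(a,b)=a\log\frac ab-a+b.
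\end{equation}
The function $\phi$ is nonnegative, convex and homogeneous of degree one, hence subadditive. Suppose that $\sum_\omega(a_\omega-b_\omega)\bk(\omega)=\mathbf 0$ and that $\log(b_\omega/b'_\omega)$ is a linear function of $\bk(\omega)$. Then
\begin{equation}\label{pyth}
H(\mathbf a\,|\,\mathbf b')=H(\mathbf a\,|\,\mathbf b)+H(\mathbf b\,|\,\mathbf b'),
\end{equation}
because the two sides differ by $\sum_\omega(a_\omega-b_\omega)\log(b_\omega/b'_\omega)=0$.

Now let $\bz$ be any population state, and discard the absent strategies. We compare $\bz$ with two positive vectors of the form (\ref{family}). The first is $\bv=\bv(\bx(\bz))$, which has the same strategy frequencies as $\bz$. The second is
\[
\hat z_\omega=Rg_\omega M(\bk(\omega);\bq),
\]
which has the same pool $(R,\bq)$ as $\bz$. Let $(R^*,\bq^*)$ be the pool of $\bv$, and write $d\bz$ for the vector $(d_\omega z_\omega)$. Since $\bv$ is fixed by Eq. (\ref{opt}), subadditivity gives
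\begin{align}
H(\bz'\,|\,\bv)&\leq\sum_\omega(1-d_\omega)\phi(z_\omega,v_\omega)+\sum_{\bk}\phi\big(RM(\bk;\bq),R^*M(\bk;\bq^*)\big)\nonumber\\
&=H(\bz\,|\,\bv)-H(d\bz\,|\,d\bv)+H(d\hat\bz\,|\,d\bv)\nonumber\\
&=H(\bz\,|\,\bv)-H(d\bz\,|\,d\hat\bz).\label{step1}
\end{align}
The first equality uses Eq. (\ref{green}), and the second is Eq. (\ref{pyth}) for $d\bz$, $d\hat\bz$, $d\bv$. With $d_*=\min_\omega d_\omega$, Eq. (\ref{pyth}) for $\bz$, $\bv$, $\hat\bz$ yields
\begin{equation}\label{step2}
H(d\bz\,|\,d\hat\bz)\geq d_*H(\bz\,|\,\hat\bz)=d_*\big(H(\bz\,|\,\bv)+H(\bv\,|\,\hat\bz)\big)\geq d_*H(\bz\,|\,\bv).
\end{equation}
Finally, Eq. (\ref{pyth}) for $\bz$, $\bv$, $\bv(\bc)$ gives a bound that does not depend on $\bz$, namely
\[
H(\bz\,|\,\bv)\leq H(\bz\,|\,\bv(\bc))\leq C_0:=-\log\min_\omega v_\omega(\bc).
\]
This remains valid when some strategies are absent, since the discarded states contribute equally to both sides of Eq. (\ref{pyth}). Combining these estimates with Pinsker's inequality $\|\bz-\bv\|^2\leq2H(\bz\,|\,\bv)$, we reach the following conclusion.

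\begin{theorem}\label{T1}
In the opting-out model with any $n$, any $N$ and any positive dissolution probabilities, $\bv(\bx)$ is the only equilibrium with strategy frequencies $\bx$. Every orbit $(\bz(\tau))_{\tau\geq0}$ with these frequencies satisfies
\begin{align}
H(\bz(\tau+1)\,|\,\bv(\bx))&\leq(1-d_*)H(\bz(\tau)\,|\,\bv(\bx)),\label{contr}\\
\|\bz(\tau)-\bv(\bx)\|&\leq\sqrt{2C_0}\,(1-d_*)^{\tau/2}.\label{unif}
\end{align}
\end{theorem}

The map $\bv$ is continuous on $\mathcal X$. Indeed, by Eq. (\ref{unif}), it is the uniform limit of the iterates started from $z_\omega=\alpha_\omega M(\bk(\omega);\bx)$.

Without memory we have $g_{\bk}=1/d_{\bk}$. For pairs, the equilibrium frequencies are then $\xi_i^2/d_{ii}$ and $2\xi_i\xi_j/d_{ij}$. Thus the pairs that dissolve are in Hardy-Weinberg proportions.

The factor $1-d_*$ in Eq. (\ref{contr}) is the best one valid for all $N$. Take no memory, a constant dissolution probability, $\bx=\bc$ and only monomorphic demes. Then $H(\bz\,|\,\bv)=(N-1)\log n$, while $\bz'=(1-d_*)\bz+d_*\bv$ satisfies $H(\bz'\,|\,\bv)\geq(1-d_*)H(\bz\,|\,\bv)-\log2$.

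\section{Many-demes limit and fixation probability}

Consider the opting-out model with $D$ demes, hence $L=ND$ individuals. An individual using strategy $i$ in a deme in state $\omega$ has an arbitrary payoff $a_i(\omega)$ and fitness $1+sa_i(\omega)$, where $s=2\sigma/L$.

Each time step begins with a Moran event. A parent is chosen in proportion to fitness, and its offspring replaces an individual chosen uniformly at random. The deme concerned is put in the initial state of its new composition. Then the demes dissolve or change state independently of one another, and the freed individuals are partitioned uniformly at random into new demes.

Put $W_i(\bz)=\sum_\omega z_\omega k_i(\omega)a_i(\omega)/N$ and $W=\sum_iW_i$. The parent uses strategy $i$ with probability $(x_i+sW_i)/(1+sW)$, and regrouping does not change $\bx$. Therefore $\|\Delta\bx\|\leq2/L$ and, uniformly in $\bz$,
\begin{align}
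\mathbb E(\Delta x_i\,|\,\bz)&=\frac{2\sigma}{L^2}\big(W_i(\bz)-x_iW(\bz)\big)+O(L^{-3}),\label{m1}\\
\mathbb E(\Delta x_i\Delta x_j\,|\,\bz)&=\frac2{L^2}x_i(\delta_{ij}-x_j)+O(L^{-3}).\label{m2}
\end{align}
Theorem \ref{T1} allows us to replace $\bz$ by $\bv(\bx)$. This leads to the effective payoffs
\begin{equation}
w_i(\bx)=\frac{W_i(\bv(\bx))}{x_i},\qquad \bar w(\bx)=\sum_ix_iw_i(\bx),
\end{equation}
with $w_i=0$ when $x_i=0$. They are bounded, being averages of payoffs. The following result is proved in Appendix A.

\begin{theorem}\label{T2}
Fix $n$, $N$, $\sigma$, the payoffs and the parameters of the opting-out model, and let $D\to\infty$.

(a) Suppose that the initial strategy frequencies converge, the initial states being otherwise arbitrary. With $L^2/2$ time steps as unit of time, the strategy frequencies converge weakly to the diffusion on $\mathcal X$ with generator
\begin{equation}\label{gen}
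\mathcal G=\frac12\sum_{i,j}x_i(\delta_{ij}-x_j)\frac{\partial^2}{\partial x_i\partial x_j}+\sigma\sum_ix_i\big(w_i(\bx)-\bar w(\bx)\big)\frac{\partial}{\partial x_i}.
\end{equation}

(b) For $n=2$, with $x=x_1$, the fixation probability $\rho_1$ of strategy $1$ introduced as a single mutant satisfies
\begin{equation}\label{fix}
\lim_{D\to\infty}L\rho_1=\left(\int_0^1\exp\Big(-2\sigma\int_0^y\big(w_1(x)-w_2(x)\big)dx\Big)dy\right)^{-1}.
\end{equation}
\end{theorem}

For small $\sigma>0$, the limit in Eq. (\ref{fix}) exceeds its neutral value $1$ if
\begin{equation}
\int_0^1(1-x)\big(w_1(x)-w_2(x)\big)dx>0 .
\end{equation}
This extends the one-third law (Nowak \emph{et al.}, 2004 \cite{NSTF}) to opting-out in groups of any size.

\section{Local reproduction}

The proof of Theorem \ref{T1} uses the fact that a deme holds the same individuals throughout its life. With local reproduction, a deme founded mostly by one strategy may end up keeping another one out of the pool for a long time.

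If memory is allowed, this already destroys uniqueness of the equilibrium for $n=2$ and any $N\geq3$. Let $P$ in Eq. (\ref{opt}) include Wright-Fisher sampling, and use the following rule. A new deme in which one strategy has a single representative persists with probability $1/2$, and all other new demes dissolve. If the next generation descends entirely from that representative, the deme dissolves from then on with probability $\epsilon$ per step. Otherwise it dissolves at once.

For every $q\in[0,1]$, the stationary distribution of a site that is always recolonized from $(q,1-q)$ is an equilibrium. Indeed, the composition of a deme is a martingale, so the pool produced has composition $(q,1-q)$. The frequency $x(q)$ of strategy $1$ at this equilibrium is continuous, with $x(0)=0$ and $x(1-q)=1-x(q)$. For $0<q<1$,
\[
\lim_{\epsilon\to0}x(q)=\frac{(1-q)^{N-2}}{q^{N-2}+(1-q)^{N-2}} .
\]
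Hence $x(1/4)>1/2$ for small $\epsilon$, and at least three equilibria have $x=1/2$.

In the island model there is no memory. We will make up for this by allowing a polymorphic deme to persist only along prescribed paths in the simplex.

\subsection*{Dynamics of the pool}

Let $E=\{\bzeta\in\mathbb R^n:\sum_i\zeta_i=0\}$. Choose $r>0$ so small that the convex set
$B=\{\bp\in\mathcal X:H(\bp\,|\,\bc)\leq r\}$
lies in the interior of $\mathcal X$. Distinct points $\bp_1,\ldots,\bp_J$ of $\partial B$ with labels $i(j)\in\{1,\ldots,n\}$ are said to be \emph{wired} if each $\bp_j$ can be joined to $\be_{i(j)}$ by a polygonal path in such a way that:
\begin{itemize}
\item each path leaves $B$ along the ray from $\bc$ and never returns to $B$;
\item each path stays in the interior of $\mathcal X$ until its endpoint;
\item paths with different labels are disjoint.
\end{itemize}
A \emph{wired field} is a vector field on $E$ of the form
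\begin{equation}\label{wired}
F(\bzeta)=\sum_{j=1}^Jb_j\,e^{\langle\bp_j,\bzeta\rangle}\big(\bc-\be_{i(j)}\big),
\end{equation}
where the points are wired and all $b_j>0$.

Given dissolution probabilities, let $\Phi$ be the map (\ref{isl}) with $m=0$. A finite or infinite sequence of population states is an \emph{$\varepsilon$-orbit} if, at every step,
\[
\|\bz(\tau+1)-\Phi(\bz(\tau))\|\leq\varepsilon\quad\text{and}\quad\|\bx(\bz(\tau))-\bc\|\leq\varepsilon .
\]
Its pool $(R(\tau),\bq(\tau))$ is defined by Eq. (\ref{pool}). As initial states we will use
\begin{equation}
z^{\bzeta}_{\bk}=\frac12M(\bk;\bq)+\sum_i\Big(\frac1n-\frac{q_i}2\Big)1_{\{\bk=N\be_i\}},\qquad \bq=\bc+\frac{\bzeta}{nN}.
\end{equation}
For bounded $\bzeta\in E$ and large $N$, these are population states, and they all have strategy frequencies $\bc$. The next result, proved in Appendix B, says that the pool can be made to carry out an Euler scheme for any wired field.

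\begin{proposition}\label{P}
Let $F$ be a wired field, $C\subset E$ a closed ball and $\eta>0$. There is $R_0>0$ such that, for every large enough $N$, there are dissolution probabilities $d_{\bk}\in(0,1]$ and numbers $h\in(0,\eta)$ and $\varepsilon>0$ with the following property. To every $\varepsilon$-orbit starting within $\varepsilon$ of $\bz^{\bzeta}$, with $\bzeta\in C$, there correspond points $\bzeta(\tau)\in E$ such that $\|\bzeta(0)-\bzeta\|\leq\eta$ and, as long as $\bzeta(0),\ldots,\bzeta(\tau)\in C$,
\begin{gather}
\|nN(\bq(\tau)-\bc)-\bzeta(\tau)\|\leq\eta,\label{Pa}\\
\|\bzeta(\tau+1)-\bzeta(\tau)-hF(\bzeta(\tau))\|\leq\eta h,\label{Pb}\\
R(\tau)\geq R_0,\qquad\sum_{\bk\ \mathrm{polymorphic}}\big|z_{\bk}(\tau+1)-R(\tau)M(\bk;\bq(\tau))\big|\leq N^{-2}.\label{Pc}
\end{gather}
\end{proposition}

Call a nonempty compact set $V$ a \emph{trapping region} for a locally Lipschitz field with flow $\varphi_t$ if $\varphi_t(V)\subset V$ for all $t\geq0$ and $\varphi_T(V)$ lies in the interior of $V$ for some $T>0$. The same is then true for all larger $T$.

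Consider a sequence that starts within $O(\eta)$ of $V$ and satisfies the Euler inequality (\ref{Pb}) for this field, with $h<\eta$, while it is in a fixed neighbourhood of $V$. By the discrete Gronwall inequality, it deviates from the flow by $O(\eta)$ during $\lfloor T/h\rfloor$ steps. For small $\eta$ it is therefore in $V$ at the end of these steps, and the argument can be repeated. Hence it stays within $O(\eta)$ of $V$ forever, and within $O(\eta)$ of the flow on every window of length $T/h$. We refer to this as the \emph{trapping argument}.

\subsection*{Four or more strategies}

If $n\geq4$, any distinct labelled points of $\partial B$ are wired. Indeed, the complement of $B$ in the interior of $\mathcal X$ is a connected open set of dimension at least three, in which polygonal paths in general position do not meet.

It follows that Proposition \ref{P} holds for every field
\begin{equation}\label{signed}
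\bzeta\longmapsto\sum_le^{\langle\bp_l,\bzeta\rangle}\mathbf a_l,\qquad\bp_l\in\partial B,\quad\mathbf a_l\in E,
\end{equation}
with finitely many terms. To see this, write $\mathbf a_l=\sum_i(K-a_{l,i})(\bc-\be_i)$ with $K$ large, and split each $\bp_l$ into $n$ distinct nearby points of $\partial B$, one for each label. The resulting wired field approximates (\ref{signed}) uniformly on $C$.

Now write $\bzeta=\by+\upsilon\boldsymbol\nu$, where $\boldsymbol\nu=(\be_{n-1}-\be_n)/\sqrt2$ and $\by$ belongs to $E_0=\{\by\in E:y_{n-1}=y_n\}$. We identify $E_0$ with $\mathbb R^{n-2}$ through the first $n-2$ coordinates. For every $\bxi$ near $\mathbf 0$ in $E_0$, there are numbers $\lambda_-(\bxi)<0<\lambda_+(\bxi)$ such that $\bc+\bxi+\lambda_\pm(\bxi)\boldsymbol\nu\in\partial B$.

The corresponding functions $e^{\langle\bxi,\by\rangle}$ span a dense subspace of the continuous functions on any ball of $E_0$, since their derivatives with respect to $\bxi$ at $\mathbf 0$ span the polynomials. Any Lipschitz field $f$ on $E_0$ can thus be approximated on a ball by a finite sum $\sum_le^{\langle\bxi_l,\by\rangle}\mathbf a_l$ with $\mathbf a_l\in E_0$. The field
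\begin{equation}
F(\by+\upsilon\boldsymbol\nu)=\sum_le^{\langle\bxi_l,\by\rangle+\lambda_+(\bxi_l)\upsilon}\,\mathbf a_l+\big(e^{\lambda_-(\mathbf 0)\upsilon}-e^{\lambda_+(\mathbf 0)\upsilon}\big)\boldsymbol\nu
\end{equation}
has the form (\ref{signed}). Its component along $\boldsymbol\nu$ depends only on $\upsilon$ and has the sign of $-\upsilon$.

Apply Proposition \ref{P} with initial points in $E_0$ and with a ball $C$ that contains a trapping region of $f$ in its interior. Given $\upsilon_0>0$, Eq. (\ref{Pb}) keeps $|\upsilon(\tau)|\leq\upsilon_0$ if $\eta$ is small enough. For small $\upsilon_0$, the component of $\bzeta(\tau)$ in $E_0$ then satisfies the Euler inequality for $f$ with as small an error as we wish. The trapping argument and Eq. (\ref{Pa}) give part (a) of the following theorem.

\begin{theorem}\label{T3}
Consider the island model.

(a) Let $n\geq4$, let $f$ be a Lipschitz vector field on $\mathbb R^{n-2}$ with flow $\varphi_t$ and trapping region $V$, and let $T,\eta>0$. For every large enough $N$, there are dissolution probabilities and numbers $h\in(0,\eta)$ and $\varepsilon>0$ with the following property. Along any $\varepsilon$-orbit starting within $\varepsilon$ of $\bz^{\by}$, with $\by\in V$, the vector $\by(\tau)=\big(nN(q_i(\tau)-1/n)\big)_{i\leq n-2}$ satisfies
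\[
\|\by(0)-\by\|\leq\eta,\qquad\operatorname{dist}(\by(\tau),V)\leq\eta,\qquad\|\by(\tau+l)-\varphi_{lh}(\by(\tau))\|\leq\eta
\]
for all $\tau$ and all $0\leq l\leq T/h$.

(b) Let $n\geq3$. For every large enough $N$, there are a number $m_0>0$, a nonempty open set of dissolution probabilities in $(0,1)^{\mathcal K}$ and a nonempty open set of initial states for which the iterates of Eq. (\ref{isl}) do not converge, for any $m\in[0,m_0]$.
\end{theorem}

For part (b), we need a trapping region on which the field does not vanish. For $n\geq4$, take in part (a) a field with an attracting periodic orbit. For $n=3$, a wired field with such a region is constructed in Appendix C, and we use Proposition \ref{P} with the trapping argument.

By compactness, there is a time $t_0$ in which the flow moves every point near the region by at least some fixed positive distance. For small $\eta$, it follows that $\bq(\tau)$, and hence $\bz(\tau)$, cannot converge along the $\varepsilon$-orbits considered. Finally, the map (\ref{isl}) depends continuously on $m$ and on the positive numbers $d_{\bk}$, uniformly in $\bz$, and it conserves $\bx$. Its orbits for nearby parameters and nearby initial states are therefore $\varepsilon$-orbits. This completes the proof.

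\section{Breakdown of the many-demes limit}

Consider now the island model with $D$ demes. Offspring first play a linear game within their natal deme and undergo soft selection. Their viability is $1+s$ times their average payoff, with $s=\sigma/(ND)$ and $\sigma>0$. The demes then dissolve independently, the pool is formed from the offspring actually sent to it, and the sites are sampled independently given the pool.

Let $n\geq4$, and put $\vartheta=(1+(N-2)/n)/N$. Suppose that strategy $1$ earns $1-\vartheta$ against itself and $-\vartheta$ against every other strategy, and that all other payoffs are zero. Dissolution and dispersal only redistribute the viable offspring, so that
\begin{equation}\label{drift}
\mathbb E(\Delta x_1\,|\,\bz)=s\mu(\bz)+O(s^2),\qquad
\mu(\bz)=\sum_{\bk}z_{\bk}\frac{k_1}N\Big(1-\frac{k_1}N\Big)\Big(\frac{k_1}N-\vartheta\Big).
\end{equation}
Monomorphic demes contribute nothing to $\mu$, and the binomial moments give
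\begin{equation}\label{mu}
\mu\big(M(\cdot\,;\bq)\big)=\Big(1-\frac1N\Big)\Big(1-\frac2N\Big)q_1(1-q_1)\Big(q_1-\frac1n\Big).
\end{equation}

Use the construction of Theorem \ref{T3}(a) for the field
\[
f(\by)=\big(y_1(4-y_1^2),-y_2,\ldots,-y_{n-2}\big),
\]
modified outside a large ball so as to be Lipschitz. Let $V$ be the union of two small balls around the sinks $(\pm2,0,\ldots,0)$, and let $\bz^\pm$ be the initial states associated with these sinks. Along an $\varepsilon$-orbit started near $\bz^\pm$, we have $\pm nN(q_1(\tau)-1/n)\geq1$. By Eqs. (\ref{Pc}) and (\ref{mu}), for each large $N$ there is $\mu_0\in(0,1)$ such that
\begin{equation}\label{sign}
\pm\mu(\bz(\tau))\geq\mu_0\qquad\text{for }\tau\geq1 .
\end{equation}

Fix such an $N$. Take any positive dissolution probabilities and any $m$ for which the map (\ref{isl}) is uniformly within $\varepsilon/2$ of $\Phi$. Start the finite population from states tending to $\bz^\pm$, and follow it for $\lfloor NDt\rfloor$ steps.

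Hoeffding's inequality, applied to the dissolutions and then to the sampling, shows that one step deviates from $\Phi$ by more than $\varepsilon$ with a probability that is exponentially small in $D$. Moreover, the increments of $\bx$ have conditional means and variances of order $1/(ND)$. By Doob's inequality, there is $C_1$ such that, for small $t$, the probability that $\bx$ leaves the $\varepsilon$-neighbourhood of $\bc$ is at most $C_1t+o(1)$. The trajectory is thus an $\varepsilon$-orbit with probability at least $1-C_1t-o(1)$. Since $|\mu|\leq1$, Eqs. (\ref{drift}) and (\ref{sign}) yield
\[
\pm\Big(\mathbb E\,x_1(\lfloor NDt\rfloor)-\frac1n\Big)\geq\sigma t(\mu_0-2C_1t)-o(1).
\]
We have proved the following.

\begin{theorem}\label{T4}
Let $n\geq4$ and let $N$ be large enough. There are a linear game, a nonempty open set of dissolution probabilities, a number $m_0>0$ and two states $\bz^\pm$ with $\bx(\bz^+)=\bx(\bz^-)=\bc$ with the following property. For $m\in[0,m_0]$, $\sigma>0$ and all small enough $t>0$,
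\[
\limsup_{D\to\infty}\mathbb E^-x_1(\lfloor NDt\rfloor)<\frac1n<\liminf_{D\to\infty}\mathbb E^+x_1(\lfloor NDt\rfloor),
\]
where $\mathbb E^\pm$ refers to any initial states tending to $\bz^\pm$. In particular, with $ND$ time steps as unit of time, the strategy frequencies have no limiting law determined by their initial values.
\end{theorem}

\section{Discussion}

For opting-out models with positive dissolution probabilities and finite memory, the separation of timescales needs no further assumption. The equilibrium is the solution of a convex problem in $n$ variables, and the contraction factor depends neither on the number of strategies nor on the deme size. This justifies evaluating payoffs at the stationary distribution of partnerships, including for strategies given by finite automata that decide when to leave, provided every round carries some risk of separation. Theorem \ref{T2} then reduces the stochastic dynamics to those of a well-mixed population with effective payoffs $w_i(\bx)$, which are in general nonlinear.

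With local reproduction, neutrality and conservation of the strategy frequencies are not enough. The condition of Ethier and Nagylaki (1980 \cite{EN}) can fail with three strategies. With four, Theorem \ref{T4} shows that no other method could recover their conclusion, since the direction of selection is not a function of the strategy frequencies. There is then no effective game matrix, nor any nonlinear substitute for it. With five strategies, the pool can be made to follow the Lorenz equations in the approximate sense of Theorem \ref{T3}(a).

These examples rule out a general theorem, but they are not meant to be biologically typical. They require large demes, very small dispersal and dissolution probabilities of very different magnitudes, and the variations in pool composition are of order $1/N$. We have not determined the smallest deme size at which they occur. For the island model without memory, the case of two strategies with $N\geq3$ and the case of pairs with $n\geq3$ remain open.

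\section*{Appendix A: Convergence to the diffusion}

We prove Theorem \ref{T2}. Let $\Phi_0$ denote the map (\ref{opt}), which is uniformly continuous since $R\geq d_*$.

Starting from $\bz$, we first show that $\mathbb E\|\bz(1)-\Phi_0(\bz)\|\to0$ uniformly as $D\to\infty$. The Moran event affects one deme. The numbers of demes that dissolve or make a given transition are sums of independent indicators, so they have variances $O(D)$. In particular, the number $J$ of dissolved demes exceeds $d_*D/2$ with probability tending to $1$. Given the freed individuals, the compositions of any two new demes are within $O(1/J)$ in total variation of two independent multinomial samples. Chebyshev's inequality gives the claim.

By induction, the same holds for any fixed number $T$ of steps. During these steps $\bx$ moves by at most $2T/L$. The Markov property, Eq. (\ref{unif}) and the continuity of $\bv$ now give
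\begin{equation}\label{track}
\limsup_{D\to\infty}\ \sup_{\tau\geq T}\ \mathbb E\|\bz(\tau)-\bv(\bx(\tau))\|\leq\sqrt{2C_0}\,(1-d_*)^{T/2},
\end{equation}
uniformly in the initial state.

By Eqs. (\ref{m1}) and (\ref{m2}) and the bound on the jumps, the rescaled processes are tight and their limit points are continuous (see Ethier and Kurtz, 1986 \cite{EK}). Let $\psi$ be a smooth function. Taylor's formula and Eq. (\ref{track}), in which $T$ is arbitrary, show that
\[
\psi(\bx(\tau))-\frac2{L^2}\sum_{\tau'<\tau}\mathcal G\psi(\bx(\tau')),\qquad\tau\leq tL^2/2,
\]
is a martingale up to an error whose supremum tends to zero in mean. The coefficients of $\mathcal G$ are continuous, since $x_iw_i(\bx)=W_i(\bv(\bx))$. Every limit point therefore solves the martingale problem for $\mathcal G$.

For $\sigma=0$, this is the neutral Wright-Fisher problem, whose solution is unique \cite{EK}. In general, the drift is the covariance matrix $(x_i(\delta_{ij}-x_j))$ applied to the bounded measurable vector $(\sigma w_j)$. The Cameron-Martin-Girsanov transformation removes a drift of this form and so transfers uniqueness (Stroock and Varadhan, 1979 \cite{SV}, Section 6.4). This proves part (a).

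For part (b), note that the ratio of the probabilities of an upward and a downward step of $x$ is the ratio of the mean fitnesses of the two strategies. It lies between $e^{-K/L}$ and $e^{K/L}$ for some constant $K>0$. Both $e^{Kx}$ and $e^{-Kx}$ are then submartingales. By optional stopping, from any state with frequency $x$, the probability of reaching a multiple $y>x$ of $1/L$ before $0$ lies between
\begin{equation}\label{ruin}
e^{-Ky}\,x/y\qquad\text{and}\qquad e^{Ky}\,x/y .
\end{equation}
The same bounds hold with the strategies exchanged.

Let $S(y)$ be the outer integral in Eq. (\ref{fix}) taken from $0$ to $y$. It is a scale function of the diffusion, which is nondegenerate in $(0,1)$. By part (a), the probability of reaching $1-\epsilon$ before $\epsilon$ from a frequency tending to $y$ converges to $(S(y)-S(\epsilon))/(S(1-\epsilon)-S(\epsilon))$, whatever the initial states. By Eq. (\ref{ruin}), this probability differs from the fixation probability by $O(\epsilon)$. The fixation probability from frequency $\lceil Ly\rceil/L$ thus tends to $S(y)/S(1)$, uniformly in the state.

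Applying Eq. (\ref{ruin}) with $x=1/L$ and the strong Markov property, we find that all limit points of $L\rho_1$ lie between $e^{-Ky}S(y)/(yS(1))$ and $e^{Ky}S(y)/(yS(1))$. Letting $y\to0$ gives Eq. (\ref{fix}).

\section*{Appendix B: Realization of a wired field}

We prove Proposition \ref{P}. All asymptotic statements refer to $N\to\infty$ and are uniform for bounded $\bzeta$. We use the standard estimate (Cover and Thomas, 2006 \cite{CT}, Chapter 11)
\begin{equation}\label{types}
(N+1)^{-n}e^{-NH(\bk/N\,|\,\bq)}\leq M(\bk;\bq)\leq e^{-NH(\bk/N\,|\,\bq)} .
\end{equation}
Accordingly, we call $H(\bp'\,|\,\bp)$ the \emph{cost} of a jump from $\bp$ to $\bp'$.

\paragraph{Relays.}
Give the vertex $\be_i$ the label $i$. We claim that there are $\gamma>0$ and finitely many intermediate points on each path, called relays and labelled like the path, such that:
\begin{itemize}
\item[(i)] going from $\bp_j$ to $\be_{i(j)}$ through the successive relays of its path costs at most $\gamma$ in total;
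\item[(ii)] $H(\bp\,|\,\bc)\geq r+4\gamma$ at all relays and vertices;
\item[(iii)] every jump between points with different labels costs at least $4\gamma$.
\end{itemize}
Put the first relay at arc length $\ell$ from $\bp_j$, and take $\gamma=\ell^{3/2}$. The path leaves $B$ radially and does not return. Hence, for some $a>0$ and all small $\ell$, we have $H(\cdot\,|\,\bc)\geq r+a\ell$ from this relay onwards. This gives (ii). The unions of the paths and the vertex with a given label are disjoint compact sets, so Pinsker's inequality gives (iii) for small $\ell$.

For (i), the first jump costs $O(\ell^2)\leq\gamma/3$. A last jump from $\bp$ to $\be_i$ costs $-\log p_i$, which is at most $\gamma/3$ if the last relay is close enough to the vertex. The rest of the path is a compact subset of the interior of $\mathcal X$, where the cost of a jump is bounded by a constant times its squared length. A fine enough subdivision therefore costs at most $\gamma/3$.

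\paragraph{Dissolution probabilities.}
Replace each $\bp_j$ and each relay $\bp$ by a composition $N\bp+O(1)$. The composition $\bk_j$ associated with $\bp_j$ is called a gate. Let $\mathcal S$ be the set of gates and relays, whose size does not depend on $N$ for large $N$. These points stay away from the boundary of the simplex, so that
\begin{equation}\label{half}
\sum_{\bl\in\mathcal S}M(\bl;\bk/N)=O(N^{-1/2})\leq\frac12\qquad\text{for }\bk\in\mathcal S .
\end{equation}
Put
\[
\Lambda=e^{-N(r+3\gamma)},\qquad h=nN\Lambda,\qquad\varepsilon=\Lambda^2,\qquad\beta=e^{-Nr/2}.
\]
Set $d_{\bk}=\Lambda$ for monomorphic compositions, $d_{\bk}=1/2$ at relays, and $d_{\bk}=1$ for polymorphic compositions outside $\mathcal S$.

Let $\chi_j$ be the probability that a deme sampled from $\bk_j/N$ reaches $N\be_{i(j)}$ without dissolving, having visited only relays with label $i(j)$ on the way. This does not depend on the dissolution probabilities at the gates. By (i) and Eq. (\ref{types}), we have $\chi_j\geq e^{-N\gamma+o(N)}$. We complete the definition by
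\begin{equation}\label{gate}
1-d_{\bk_j}=\frac{b_j\Lambda}{\chi_jM(\bk_j;\bc)}\leq e^{-2N\gamma+o(N)} .
\end{equation}

\paragraph{Flux towards the monomorphic states.}
Let $\pi_i(\bk)$ be the probability that a deme of composition $\bk$ reaches $N\be_i$ before dissolving, with $\bpi(N\be_i)=\be_i$. Put $\bar\bpi(\bq)=\sum_{\bl}M(\bl;\bq)\bpi(\bl)$. For polymorphic $\bk$, we have
\begin{equation}\label{harm}
\bpi(\bk)=(1-d_{\bk})\bar\bpi(\bk/N).
\end{equation}

Consider a deme sampled from $\bk_j/N$. To become monomorphic in a way not counted in $\chi_j$, it must end its initial sojourn among the relays with label $i(j)$ either by jumping to a point with another label or by persisting at a gate. By Eq. (\ref{half}), the expected number of jumps up to the end of this sojourn is at most $2$. By (iii) and Eq. (\ref{gate}), these possibilities have total probability at most $e^{-2N\gamma+o(N)}=o(\chi_j)$. Hence
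\[
\bar\bpi(\bk_j/N)=\chi_j\big(\be_{i(j)}+o(1)\big).
\]

Now let $\bq=\bc+\bzeta/(nN)$. Then
\[
\frac{M(\bk_j;\bq)}{M(\bk_j;\bc)}=\prod_i\Big(1+\frac{\zeta_i}N\Big)^{k_{j,i}}=e^{\langle\bp_j,\bzeta\rangle}+o(1).
\]
By (ii), relays and vertices contribute at most $e^{-N(r+4\gamma)+o(N)}=o(\Lambda)$ to $\bar\bpi(\bq)$. Equations (\ref{gate}) and (\ref{harm}) therefore give
\begin{equation}\label{flux}
\bar\bpi(\bq)=\Lambda\big(\mathbf G(\bzeta)+o(1)\big),\qquad\mathbf G(\bzeta)=\sum_jb_je^{\langle\bp_j,\bzeta\rangle}\be_{i(j)} .
\end{equation}
Note that $F=\|\mathbf G\|\bc-\mathbf G$.

\paragraph{A slow variable.}
For a population state $\bz$, define
\begin{equation}
\bu=\sum_{\bk}z_{\bk}\Big(\frac{\bk}N-\bpi(\bk)\Big),\qquad U=\sum_iu_i,\qquad\bzeta=nN\Big(\frac{\bu}U-\bc\Big).
\end{equation}
The points $\bzeta(\tau)$ of the proposition are the values of $\bzeta$ at $\bz(\tau)$. Equation (\ref{harm}) and the conservation of $\bx$ give the exact identity
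\begin{equation}\label{exact}
\bu(\Phi(\bz))=\bu(\bz)+\Lambda\sum_iz_{N\be_i}\be_i-R\,\bar\bpi(\bq).
\end{equation}
Put $U_0=1/(4+4\max_C\|\mathbf G\|)$. We show by induction that, as long as $\bzeta$ remains in $C$,
\begin{equation}\label{inv}
\sum_{\bk\in\mathcal S}z_{\bk}\leq\beta,\qquad U\geq U_0 .
\end{equation}
At time $0$, the first inequality follows from Eq. (\ref{types}). Moreover, $\bu$ is within $O(\Lambda)$ of half the vector $\bq$ used to define the initial state. Thus $U=1/2+o(1)$, and $\bzeta(0)$ is within $o(1)$ of the prescribed point.

Suppose that Eq. (\ref{inv}) holds and that $\bzeta\in C$. Polymorphic compositions outside $\mathcal S$ contribute equally to $\bu$ and to $R\bq$. Consequently,
\begin{equation}\label{close}
R\bq=\bu+O(\beta),\qquad\sum_iz_{N\be_i}\be_i=\bc-\bu+O(\beta).
\end{equation}
In particular, $R=U+o(1)$ and $nN(\bq-\bc)=\bzeta+o(1)$, which gives Eq. (\ref{Pa}). The only polymorphic demes that can persist are those in $\mathcal S$, so Eq. (\ref{Pc}) holds with $R_0=U_0/2$. By Eqs. (\ref{types}) and (\ref{half}), the mass of $\mathcal S$ at the next step is at most $\beta/2+e^{-Nr+o(N)}+\varepsilon\leq\beta$.

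With primes denoting values at the next step, Eqs. (\ref{flux}), (\ref{exact}) and (\ref{close}) yield
\begin{align*}
\bu'-\bu&=\Lambda\big(\bc-\bu-U\mathbf G(\bzeta)+o(1)\big),\\
U'-U&=\Lambda\big(1-U-U\|\mathbf G(\bzeta)\|+o(1)\big).
\end{align*}
The second increment is positive if $U\leq2U_0$, and it is always $O(\Lambda)$. Hence $U'\geq U_0$, which completes the induction. Finally, since $\bu/U=\bc+o(1)$, we obtain
\[
\bzeta'-\bzeta=\frac{nN}{U'}\Big(\bu'-\bu-\frac{\bu}U(U'-U)\Big)=h\big(\|\mathbf G(\bzeta)\|\bc-\mathbf G(\bzeta)+o(1)\big).
\]
This is Eq. (\ref{Pb}). Since $h\to0$, the proposition is proved.

\section*{Appendix C: A trapping annulus for three strategies}

Let $n=3$, so that $E$ is a plane. Let $\mathbf n(\theta)$ be the Euclidean unit vector at angle $\theta$, measured in degrees so that $\be_i-\bc$ has angle $\theta_i=120(i-1)$. The points of $\partial B$ are $\bc+\varrho(\theta)\mathbf n(\theta)$. By symmetry, $\varrho$ is even and has period $120$, whence $\varrho(30)=\varrho(90)$. The Hessian of $H(\cdot\,|\,\bc)$ at $\bc$ is a multiple of the identity. We may therefore take $r$ so small that $0.9\leq\varrho(120)/\varrho(90)\leq1.09$.

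Give the label $i$ to the points of $\partial B$ at angles $\theta_i+\alpha$, for $\alpha\in\{30,90,120\}$. These nine points are wired. Indeed, let $t\in[0,1]$ be the fraction of the radial distance from $\partial B$ to the boundary of $\mathcal X$, and follow the curves with angles $\theta_i+(1-t)\alpha$. Curves with different labels are disjoint. They can be approximated by polygonal paths that begin with short radial segments.

Define
\[
\Psi_\alpha(\bzeta)=\sum_{i=1}^3e^{\varrho(\alpha)\langle\mathbf n(\theta_i+\alpha),\bzeta\rangle},\qquad
F_\alpha(\bzeta)=-\sum_{i=1}^3e^{\varrho(\alpha)\langle\mathbf n(\theta_i+\alpha),\bzeta\rangle}\mathbf n(\theta_i).
\]
Then $\operatorname{div}F_\alpha=-\varrho(\alpha)\cos(\alpha)\Psi_\alpha$. For every $\epsilon>0$, the field
\[
F=F_{90}+\epsilon\tilde F,\qquad\tilde F=F_{30}+3F_{120},
\]
is wired. The field $\varrho(90)F_{90}$ is the gradient of $\Psi_{90}$ turned through a right angle. Since $\Psi_{90}$ is strictly convex and coercive with its minimum at $\mathbf 0$, all other orbits of $F_{90}$ are closed level curves.

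We now use the classical perturbation argument for planar Hamiltonian systems (see Guckenheimer and Holmes, 1983 \cite{GH}, Chapter 4). Along an orbit of $F$, the derivative of $\Psi_{90}$ is $\epsilon\langle\nabla\Psi_{90},\tilde F\rangle$. By the divergence theorem, one turn starting at the level $e^\lambda$ changes $\Psi_{90}$ by $\epsilon\varrho(90)A(\lambda)+O(\epsilon^2)$, where
\[
A(\lambda)=\int_{\{\Psi_{90}\leq e^\lambda\}}\Big(\frac32\varrho(120)\Psi_{120}-\frac{\sqrt3}2\varrho(30)\Psi_{30}\Big)d\bzeta .
\]
The integrand is positive at $\mathbf 0$, so $A(\lambda)>0$ for $\lambda$ slightly larger than $\log3$.

For large $\lambda$, the domain of integration lies between two equilateral triangles whose vertices have angles $\theta_i+30$ and are at distance $2\lambda/\varrho(90)+O(1)$ from the origin. The neighbourhoods of these vertices contribute at least a constant times $e^{2\lambda}$ to the integral of $\Psi_{30}$. On the whole domain, whose area is $O(\lambda^2)$, we have
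\[
\Psi_{120}=O\big(e^{\sqrt3\,\lambda\varrho(120)/\varrho(90)}\big)=O(e^{1.9\lambda}).
\]
Hence $A(\lambda)<0$ for large $\lambda$.

Fix one level of each kind and take $\epsilon$ small. The return map of $F$ on a ray from the origin moves the inner point outwards and the outer point inwards. Close each of the two turns with a segment of the ray, to which $F$ is transversal. The annulus between the two closed curves is forward invariant, and the flow carries its boundary into its interior within two turns. It is therefore a trapping region. For small $\epsilon$ it contains no zero of $F$, because $F_{90}$ vanishes only at the origin.

\begin{thebibliography}{99}
\bibitem{B} Birch, M. W. (1963). Maximum likelihood in three-way contingency tables. \emph{J. Roy. Statist. Soc. B} 25, 220--233.
\bibitem{CS} Caputo, P., Sinclair, A. (2018). Entropy production in nonlinear recombination models. \emph{Bernoulli} 24, 3246--3282.
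\bibitem{CT} Cover, T. M., Thomas, J. A. (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.
\bibitem{CK} Cressman, R., K\v{r}ivan, V. (2022). Using chemical reaction network theory to show stability of distributional dynamics in game theory. \emph{J. Dyn. Games} 9, 351--371.
\bibitem{C} Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3, 146--158.
\bibitem{EK} Ethier, S. N., Kurtz, T. G. (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.
\bibitem{EN} Ethier, S. N., Nagylaki, T. (1980). Diffusion approximations of Markov chains with two time scales and applications to population genetics. \emph{Adv. Appl. Probab.} 12, 14--49.
\bibitem{FO} Fujiwara-Greve, T., Okuno-Fujiwara, M. (2009). Voluntarily separable repeated prisoner's dilemma. \emph{Rev. Econ. Stud.} 76, 993--1021.
\bibitem{GH} Guckenheimer, J., Holmes, P. (1983). \emph{Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields}. Springer.
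\bibitem{HJ} Horn, F., Jackson, R. (1972). General mass action kinetics. \emph{Arch. Ration. Mech. Anal.} 47, 81--116.
\bibitem{IIV} Izquierdo, S. S., Izquierdo, L. R., van Veelen, M. (2021). Repeated games with endogenous separation. Working paper, Universidad de Valladolid.
\bibitem{KC} K\v{r}ivan, V., Cressman, R. (2017). Interaction times change evolutionary outcomes: Two-player matrix games. \emph{J. Theor. Biol.} 416, 199--207.
\bibitem{L09} Lessard, S. (2009). Diffusion approximations for one-locus multi-allele kin selection, mutation and random drift in group-structured populations: a unifying approach to selection models in population genetics. \emph{J. Math. Biol.} 59, 659--696.
\bibitem{L24} Lessard, S. (2024). Two timescales in stochastic evolutionary games. arXiv:2411.01032.
\bibitem{LL} Li, C., Lessard, S. (2021). The effect of the opting-out strategy on conditions for selection to favor the evolution of cooperation in a finite population. \emph{J. Theor. Biol.} 510, 110543.
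\bibitem{NSTF} Nowak, M. A., Sasaki, A., Taylor, C., Fudenberg, D. (2004). Emergence of cooperation and evolutionary stability in finite populations. \emph{Nature} 428, 646--650.
\bibitem{RSW} Rabinovich, Y., Sinclair, A., Wigderson, A. (1992). Quadratic dynamical systems. \emph{Proc. 33rd IEEE Symposium on Foundations of Computer Science}, 304--313.
\bibitem{S} Smale, S. (1976). On the differential equations of species in competition. \emph{J. Math. Biol.} 3, 5--7.
\bibitem{SV} Stroock, D. W., Varadhan, S. R. S. (1979). \emph{Multidimensional Diffusion Processes}. Springer.
\bibitem{W} Wakeley, J. (2003). Polymorphism and divergence for island-model species. \emph{Genetics} 163, 411--420.
\bibitem{Z} Zhang, B.-Y., Fan, S.-J., Li, C., Zheng, X.-D., Bao, J.-Z., Cressman, R., Tao, Y. (2016). Opting out against defection leads to stable coexistence with cooperation. \emph{Sci. Rep.} 6, 35902.
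\end{thebibliography}

\end{document}
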